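# Distributed CVaR optimization at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that guard against rare losses must learn the tails of their loss distributions from few informative samples. This paper determines how accurately $m$ agents can minimize the average of their local conditional value-at-risk (CVaR) objectives from noisy loss evaluations. With fixed sample sizes, the guarantee of Wang, Huang, Xu and Johansson contains an error term that does not vanish. Under the same assumptions, we give a zeroth-order method whose decisions converge almost surely to an exact minimizer, even with one evaluation per iteration. Let $N$ be the risk level times the number of evaluations per agent. In fixed dimension and after a network transient, the optimal expected gap is of order $1/\sqrt{N\log(em)}$, so linear speedup in $m$ is impossible. If the loss quantiles have smoothness $\gamma\ge0$ at the risk level, the optimal order is $(mN)^{-1/2}+(N\log(em))^{-(1+\gamma)/2}$. The upper and lower bounds match without logarithmic slack, and the lower bound holds even for a centralized method that observes entire loss functions.

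## 1 Introduction

Networks of sensors, robots or generators often have to agree on a decision whose cost is random and can be observed only by trying it. When occasional large losses matter more than the mean, a standard criterion is the CVaR [2], the average of the worst $\alpha$-fraction of outcomes. We consider $m$ agents that solve

$$
\min_{x\in\mathcal X}\ \mathcal C(x)=\frac1m\sum_{i=1}^m C^i(x),\qquad C^i(x)=\mathrm{CVaR}_{\alpha_i}\big[J^i(x,\xi^i)\big],\tag{1}
$$

where each loss $J^i$ is convex in $x$ and is available only to agent $i$, through noisy evaluations.

Wang, Huang, Xu and Johansson [1] introduced this problem over time-varying networks. They combine consensus with one-point gradient estimates of an empirical CVaR. With smoothing radius $\delta$ and $s$ samples per iteration, their Theorems 1 and 2 bound the limiting gap by $\mathcal O(\delta+1/(\alpha\delta\sqrt s))$, and their iterates converge to a minimizer of a surrogate objective. To certify a gap $\epsilon$, their finite-time bound needs order $\alpha^{-2}\epsilon^{-8}$ evaluations per agent, however many agents take part.

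More is known for one agent. Cardoso and Xu [3] obtain the rates $\mathcal O(d/(\alpha n^{1/4}))$ and $\widetilde{\mathcal O}(d^{16}/(\alpha^2\sqrt n))$ from $n$ evaluations. Levy et al. [4] prove a lower bound of order $(\alpha n)^{-1/2}$ and show that a Lipschitz quantile function reduces the bias of the empirical CVaR. For risk-neutral objectives, recent zeroth-order methods attain $\widetilde{\mathcal O}(n^{-1/2})$ with small powers of the dimension [5, 6], and gradient-free methods for time-varying graphs are available [7]. Problem (1) can be made risk-neutral by adding one threshold variable per agent, but its dimension then grows to $d+m$. The works [8, 9] apply a risk measure across agents, which is a different objective. None of these results identifies how the optimal error in (1) depends on $m$.

In this paper, we determine that dependence. Suppose each agent draws $s$ samples in each of $T$ iterations, and put $N=\alpha sT$. For fixed $d$, $\alpha\le1/2$, $N\ge\log(em)$ and $T$ beyond a network transient, the minimax expected gap has the exact order

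$$
\frac1{\sqrt{mN}}+\frac1{(N\log(em))^{(1+\gamma)/2}}.\tag{2}
$$

Here $\gamma\ge0$ is the smoothness of the loss quantiles at the risk level. The case $\gamma=0$ adds nothing to the assumptions of [1].

Our contributions are the following.

1. We remove the error floor of [1] for every fixed sample size and prove almost sure convergence to an exact minimizer. For small $\epsilon$, the evaluations per agent fall from order $\alpha^{-2}\epsilon^{-8}$ to order $\alpha^{-1}\epsilon^{-2}/\log(em)$.
2. We attain (2) for every $\gamma\ge0$, with no extra logarithmic factor and a constant polynomial in $d$.
3. We prove the matching lower bound for all centralized methods. Linear speedup is therefore possible exactly when $m=\mathcal O(N^\gamma\log^{1+\gamma}(em))$.

Several tools come from earlier work. Estimating a smooth approximation of a nonsmooth functional without bias, and proving lower bounds by moment matching, are ideas of Lepski, Nemirovski and Spokoiny [10], developed by Cai and Low [11]. Poisson sample splitting is used in this way in [12, 13]. Our cuts are a variant of the pyramid construction of Nemirovski and Yudin [14], also used in [3, 15]. For gradient oracles, Paing and Jacot [16] show that optimization can cost no more than a constant number of accurate evaluations, and our schedule has a similar effect for function values.

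Section 2 gives the preliminaries and Section 3 the algorithm. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 gives examples, Section 7 concludes, and Section 8 contains the deferred proofs.

**Notation:** $\mathbb B$ is the Euclidean unit ball, $e_1,\dots,e_d$ are the coordinate vectors, and $z_+=\max\{z,0\}$. For a random variable, $\|\cdot\|_2$ is the root mean square. The letter $c$ denotes positive constants that depend only on the parameters $\gamma,H$ of Assumption 4 and may change between occurrences.

## 2 Preliminaries

The known set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D_x$. The losses satisfy $|J^i|\le U$. In one iteration, agent $i$ may draw up to $s^i\ge1$ evaluations $J^i(x,\xi^i)$ at one point $x\in\mathcal X$ and exchange messages with its neighbors. All draws are independent. We write $\mathcal C^*$ and $\mathcal X^*$ for the optimal value and solution set of (1).

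### 2.1 CVaR

For a random variable $Y\in[-U,U]$ and $\alpha\in(0,1)$, define the rescaled tail and quantile functions

$$
u(t)=\frac{\mathbb P(Y>t)}{\alpha},\qquad Q(v)=\min\{t\in[-U,U]:u(t)\le v\},\quad v>0 .
$$

By [2], $\mathrm{CVaR}_\alpha[Y]$ is the minimum over $z\in[-U,U]$ of $z+\mathbb E(Y-z)_+/\alpha=z+\int_z^Uu(t)\,dt$. The minimum is attained at $z=Q(1)$, so

$$
\mathrm{CVaR}_\alpha[Y]=-U+\int_{-U}^U\phi(u(t))\,dt,\qquad \phi(u):=\min\{u,1\}.\tag{3}
$$

We write $Q^i_x$ for $Q$ when $Y=J^i(x,\xi^i)$ and $\alpha=\alpha_i$.

### 2.2 Graph

At iteration $k$, messages travel along the edges of an undirected graph $\mathcal G_k$.

**Assumption 1.** For some integer $q$, the union of any $q$ consecutive graphs is connected.

Let $\tau\ge1$ be a known number of iterations in which all agents can learn the exact average of one scalar per agent. Assumption 1 allows $\tau=m^2q$ with scalar messages. Indeed, a value forwarded by everyone who holds it reaches a new agent every $q$ iterations, and the $m$ values can be broadcast in turn. Broadcasting them simultaneously gives $\tau=mq$. On a fixed graph with a breadth-first spanning tree, twice the diameter suffices. No doubly stochastic weights are needed.

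## 3 Distributed risk-averse algorithm

The method has two parts: a local CVaR estimator with small bias, and a cutting-plane scheme whose batches grow geometrically. In this section and in all proofs, we divide the losses by $U$ and so take $U=1$.

The method uses the parameters $(\gamma,H)$ of Assumption 4, for which $(0,1)$ is always valid. For $N,T>0$, define

$$
\mathcal R(N)=\frac1{\sqrt{mN}}+\big(N\min\{N,\log(em)\}\big)^{-\frac{1+\gamma}2},\qquad
\varepsilon(T)=\Big(\frac1m\sum_{i=1}^m\mathcal R(\alpha_is^iT)^2\Big)^{1/2}.
$$

Both functions are decreasing, and for $0<\lambda\le1$,

$$
\mathcal R(\lambda N)\le\lambda^{-(1+\gamma)}\mathcal R(N),\qquad \varepsilon(\lambda T)\le\lambda^{-(1+\gamma)}\varepsilon(T).\tag{4}
$$

**Local estimates.** Averaging over the network reduces variance but not bias. Each agent therefore accepts a larger variance in return for a smaller bias.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $\kappa(w)=\frac1{2\pi}\int\chi(\omega)\cos(\omega w)\,d\omega$, a flat-top kernel in the sense of [17]. For a budget of $n$ evaluations at a point $x$, agent $i$ sets

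$$
N=\frac{\alpha_in}8,\quad K=\min\{N,\log(em)\},\quad a=\frac1{36(1+\gamma)},\quad h=\frac1{\sqrt{aNK}},\quad\Delta=N^{-1/4},
$$

and defines

$$
\phi_h(u)=\int_{\mathbb R}\phi(u-hw)\kappa(w)\,dw,\qquad \psi(z)=\sum_{l=0}^z\binom zl\frac{\phi_h^{(l)}(0)}{N^l},\quad z=0,1,\dots
$$

The agent draws two independent Poisson numbers $n',n''$ of mean $n/8$. If $N<1$ or $n'+n''>n$, it reports $\widehat C^i(x)=0$. Otherwise it collects a pilot batch of $n'$ losses and a main batch of $n''$ losses. Let $Z'(t)$ and $Z(t)$ count the losses exceeding $t$ in the pilot and main batch, respectively. The agent reports

$$
\widehat C^i(x)=-1+\int_{-1}^1\widehat\phi(t)\,dt,\qquad
\widehat\phi(t)=\begin{cases}Z(t)/N,&Z'(t)/N<1-\Delta,\\ \psi(Z(t)),&|Z'(t)/N-1|\le\Delta,\\ 1,&Z'(t)/N>1+\Delta.\end{cases}\tag{5}
$$

The integrand is a step function, so the integral is a finite sum.

We minimize $f=\mathcal C+\Omega$, where $\Omega:\mathcal X\to[0,1]$ is a known continuous convex function. Except in Section 4.3, $\Omega=0$. A *call of length $\ell$* at $x$ lets each agent compute (5) with $n=s^i\ell$ and returns $m^{-1}\sum_i\widehat C^i(x)+\Omega(x)$ to all agents. It takes $\ell+\tau$ iterations.

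**Cuts.** Set

$$
\rho=\frac1{4d},\qquad\beta=\frac{\rho}{\sqrt d},\qquad M=\big\lceil4\beta^{-2}\log(4\sqrt d)\big\rceil,\qquad I=1+\big\lceil24d^2\log(16/\beta^2)\big\rceil .
$$

An ellipsoid $E$ is stored together with affine *local coordinates* in which $E=\mathbb B$. In these coordinates, let $P(E)=\mathrm{conv}\{\pm\rho e_l\}$, which contains $\beta\mathbb B$. A *cut* in the unit direction $v$ replaces $E$ by the ellipsoid

$$
\Big\{x:\ \|x\|^2+\frac1{3d}\big(\langle v,x\rangle+1\big)\big(\langle v,x\rangle-2\rho\big)\le1\Big\}.\tag{6}
$$

If $y\notin\mathcal X$ and $\|y\|\le\rho$, separation gives a unit vector $v$ with $\langle v,x\rangle\le\rho$ on $\mathcal X$. A cut in this direction is a *feasibility cut*.

**Algorithm 1** (Refine$(E,\theta)$). Put $\eta=\theta/(4(M+1))$, and write $\hat f$ for estimated values of $f$. Perform at most $I$ passes of the following steps, each in the local coordinates of the current ellipsoid. Any cut ends the pass.

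1. If some point $\pm\rho e_l$ lies outside $\mathcal X$, make a feasibility cut.
2. Estimate $f$ at $0$ and at the points $\pm\rho e_l$. Let $y$ be the point $\pm\rho e_l$ with the largest estimate. If $\hat f(y)-\hat f(0)\le\theta$, return the current ellipsoid.
3. Repeat at most $M$ times:
   - Put $v=y/\|y\|$ and $y_{l,\pm}=(1-\beta^2)y\pm\beta\|y\|(e_l-v_lv)$ for $l=1,\dots,d$.
   - If some $y_{l,\pm}$ lies outside $\mathcal X$, make a feasibility cut.
   - Estimate $f$ at all $y_{l,\pm}$. If every estimate is below $\hat f(y)-2\eta$, cut in direction $v$. Otherwise move $y$ to the point $y_{l,\pm}$ with the largest estimate, and keep that estimate as $\hat f(y)$.

If no pass returns, return the input ellipsoid.

**Schedule.** Algorithm 1 uses at most $B=I(2d+1)(M+1)$ estimates. Let $R\ge3$ be the least odd integer with $2^R\ge B$, and let $B'=BR+1$. With the constant $c_0$ of Lemma 1, set

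$$
\lambda=2^{-\frac1{4(1+\gamma)}},\qquad\ell=\frac{(1-\lambda)T}{2B'},\qquad\sigma=c_0\,\varepsilon(\ell),
$$

$$
j_{\max}=\min\Big\{\Big\lfloor\log_2\frac1{16(M+1)\sigma}\Big\rfloor,\ \Big\lfloor\frac T{4\tau B'}\Big\rfloor-1\Big\},\qquad\theta_j=2^{j-j_{\max}},\qquad\ell_j=\lceil\lambda^j\ell\rceil .
$$

**Algorithm 2** (Distributed risk-averse cutting-plane method with horizon $T$).

1. Starting from a ball containing $\mathcal X$, make feasibility cuts until $P(E)\subseteq\mathcal X$. If $j_{\max}\le0$, output the center of $E$. Otherwise put $E_{j_{\max}}=E$.
2. For $j=j_{\max}-1,\dots,0$, run stage $j$: compute $E_j=\mathrm{Refine}(E_{j+1},\theta_j)$, taking each estimate to be the median of $R$ calls of length $\ell_j$.
3. For $j=0,\dots,j_{\max}$, make one call of length $\ell_j$ at the center $z_j$ of $E_j$, with result $F_j$. Output the center $\hat x_T$ that minimizes $F_j+\theta_j$.

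All agents use the same parameters, receive the same call results and resolve choices by the same deterministic rule. They therefore hold identical ellipsoids and outputs. Every $E_j$ satisfies $P(E_j)\subseteq\mathcal X$, so all queries and outputs are feasible.

## 4 Convergence analysis

We first show that one refinement halves the error scale. We then derive the finite-time bound and last-iterate convergence. The next two assumptions are those of [1].

**Assumption 2.** Every $J^i(\cdot,\xi^i)$ is $L_i$-Lipschitz on $\mathcal X$, and $|J^i|\le U$.

**Assumption 3.** Every $J^i(\cdot,\xi^i)$ is convex on $\mathcal X$.

They make $\mathcal C$ continuous and convex [1, Lemmas 1 and 2]. The last assumption grades instances by the regularity of their quantiles.

**Assumption 4.** There are $\gamma\ge0$ and $H\ge1$ such that, for every $i$ and $x\in\mathcal X$, some polynomial $\pi$ of degree at most $\gamma$ satisfies

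$$
|Q^i_x(1+w)-\pi(w)|\le UH|w|^\gamma\qquad\text{for }0<|w|\le\tfrac12 .
$$

For $(\gamma,H)=(0,1)$, this follows from Assumption 2 with $\pi=0$.

### 4.1 Iteration relation

We need one statistical lemma and one geometric lemma.

**Lemma 1.** Under Assumptions 2 and 4, the local estimate with budget $n$ satisfies

$$
|\mathbb E\widehat C^i(x)-C^i(x)|\le c\,\mathcal R(\alpha_in),\qquad \|\widehat C^i(x)-C^i(x)\|_2\le c\sqrt m\,\mathcal R(\alpha_in).
$$

Consequently, given the past, a call of length $\ell$ at $x$ estimates $f(x)$ with root mean square error at most $c_0\varepsilon(\ell)$, where $c_0$ depends only on $\gamma$ and $H$.

*Proof.* See Appendix. ∎

**Lemma 2.** The ellipsoid (6) contains $\{x\in\mathbb B:\langle v,x\rangle\le2\rho\}$, and its volume is at most $e^{-1/(24d)}\operatorname{vol}\mathbb B$.

*Proof.* See Appendix. ∎

In particular, Step 1 of Algorithm 2 terminates, because its ellipsoids all contain $\mathcal X$. That step uses no samples or messages.

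Let $f^*=\min_{\mathcal X}f$ and $\mathcal S(t)=\{x\in\mathcal X:f(x)\le f^*+t\}$. For $b\ge1$, contraction by $1/b$ about a minimizer maps $\mathcal S(bt)$ into $\mathcal S(t)$. Hence, for $t>0$,

$$
0<\operatorname{vol}\mathcal S(bt)\le b^d\operatorname{vol}\mathcal S(t).\tag{7}
$$

Call $E$ *$\theta$-fitted* if $\mathcal S(\theta/2)\subseteq E$ and $P(E)\subseteq\mathcal S(4\theta/\beta)$.

**Proposition 1.** Suppose $E$ is $2\theta$-fitted and every estimate used by $\mathrm{Refine}(E,\theta)$ has error at most $\eta$. Then the returned ellipsoid is $\theta$-fitted.

*Proof.* We first show that a pass that reaches Step 3 ends in a cut. Let $y^t$ be the point $y$ after $t$ moves, and let $\widehat G=\hat f(y^0)-\hat f(0)>\theta$. A move lowers the recorded estimate by at most $2\eta$. Thus, for $t\le M$,

$$
f(y^t)-f(0)\ge\widehat G-2(t+1)\eta\ge\widehat G-\theta/2>\widehat G/2>\theta/2.\tag{8}
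$$

The vectors $e_l-v_lv$ are orthogonal to $y$ and have norm at most one, so

$$
0<\|y_{l,\pm}\|^2\le(1-\beta^2+\beta^4)\|y\|^2\le e^{-\beta^2/2}\|y\|^2 .
$$

All points considered therefore lie in $\rho\mathbb B$. After $M$ moves we would have $\|y^M\|\le\beta/4$, and hence $4y^M\in\mathrm{conv}\{\pm\rho e_l\}$. On this polytope $f\le f(0)+\widehat G+2\eta\le f(0)+2\widehat G$. Convexity would give $f(y^M)-f(0)\le\widehat G/2$, contrary to (8). So a cut occurs.

Next we show that every cut retains $\mathcal S(\theta/2)$. For feasibility cuts this follows from Lemma 2. At any other cut, $f(y_{l,\pm})<f(y)$ for all $l$ and both signs. Take $x\in\mathcal X\cap\mathbb B$ with $\langle v,x\rangle>2\rho$, and write $x-y=bv+w$ with $w\perp v$. Then $b>\rho$ and $\|w\|\le1$, so $\sum_l|\beta w_l/b|\le1$. Since $w=\sum_lw_l(e_l-v_lv)$, the point

$$
y'=y-\frac{\beta^2\|y\|}b(x-y)=(1-\beta^2)y-\beta\|y\|\sum_l\frac{\beta w_l}b(e_l-v_lv)
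$$

lies in $\mathrm{conv}\{y_{l,\pm}\}$. Thus $f(y')<f(y)$. As $y$ lies strictly between $y'$ and $x$, convexity and (8) give $f(x)>f(y)>f^*+\theta/2$. By Lemma 2, no point of $\mathcal S(\theta/2)$ is lost.

We now count the cuts. By (7), the input ellipsoid satisfies

$$
\operatorname{vol}E\le\beta^{-d}\operatorname{vol}P(E)\le\beta^{-d}\operatorname{vol}\mathcal S(8\theta/\beta)\le(16/\beta^2)^d\operatorname{vol}\mathcal S(\theta/2).
$$

Lemma 2 then allows at most $24d^2\log(16/\beta^2)<I$ cuts. Hence some pass returns in Step 2.

In that pass, $f\le f(0)+\theta+2\eta\le f(0)+2\theta$ on the current polytope $P\subseteq\mathcal X$. A minimizer $x^*$ of $f$ lies in $\mathbb B$, so $-\beta x^*\in P$. By convexity,

$$
(1+\beta)f(0)\le\beta f^*+f(-\beta x^*)\le\beta f^*+f(0)+2\theta .
$$

Thus $f(0)\le f^*+2\theta/\beta$, and $f\le f^*+4\theta/\beta$ on $P$. ∎

### 4.2 Finite-time convergence

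The number of estimates in Proposition 1 does not depend on $\theta$. The sampling costs of the stages therefore form a geometric series, and no logarithm of the accuracy is lost.

**Theorem 1.** Let Assumptions 1–4 hold, with any fixed $s^i\ge1$ and $\alpha_i\in(0,1)$. Algorithm 2 stops within $T$ iterations, all agents output the same $\hat x_T\in\mathcal X$, and

$$
\mathbb E[\mathcal C(\hat x_T)-\mathcal C^*]\le U\mathcal E(T),\qquad
\mathcal E(T):=c\,d^5\,\varepsilon\Big(\frac T{d^7}\Big)+c\,d^{3/2}\exp\Big(-\frac T{c\,d^7\tau}\Big).\tag{9}
$$

More generally, for every $\Omega$ as in Section 3, the normalized objective $f=\mathcal C/U+\Omega$ satisfies $\mathbb E[f(\hat x_T)-f^*]\le\mathcal E(T)$.

*Proof.* We show that

$$
\mathbb E[f(\hat x_T)-f^*]\le c\,\theta_0/\beta.\tag{10}
$$

Since $f-f^*\le3$, this is immediate when $j_{\max}\le0$. Let $j_{\max}\ge1$. At most $B'$ calls are made for each index $j$, so the number of iterations is at most

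$$
B'\sum_{j=0}^{j_{\max}}(\lambda^j\ell+1+\tau)\le\frac T2+2\tau B'(j_{\max}+1)\le T .
$$

By Lemma 1 and (4), a call of length $\ell_j$ has conditional mean square error at most $2^{j/2}\sigma^2$. The tolerance in stage $j$ is $\eta_j=\theta_j/(4(M+1))\ge4\cdot2^j\sigma$. By Chebyshev's inequality, a call misses this tolerance with probability at most $p_j=2^{-3j/2}/16$. A median of $R$ conditionally independent calls misses it with probability at most

$$
2^Rp_j^{R/2}=2^{-R}2^{-3jR/4}\le4^{-j}/B .
$$

Say that stage $j$ fails if one of its estimates misses the tolerance. This has probability at most $4^{-j}$.

Let $j^*$ be one plus the largest index of a failed stage, or $0$ if none fails. Then

$$
\mathbb E\theta_{j^*}\le\theta_0+\sum_{j\ge0}2^{j+1}4^{-j}\theta_0=5\theta_0 .
$$

The initial ellipsoid is $1$-fitted, because it contains $\mathcal X$ and $\mathcal S(4/\beta)=\mathcal X$. By Proposition 1, $E_{j^*}$ is $\theta_{j^*}$-fitted. Hence $f(z_{j^*})-f^*\le4\theta_{j^*}/\beta$.

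For the final selection, let $D=\max_j(|F_j-f(z_j)|-\theta_j)_+$. The inequality $(|z|-\theta)_+\le z^2/(4\theta)$ gives

$$
\mathbb ED\le\sum_{j\ge0}\frac{2^{j/2}\sigma^2}{4\cdot2^j\theta_0}\le\theta_0 .
$$

If the index $j$ is selected, then

$$
f(z_j)\le F_j+\theta_j+D\le F_{j^*}+\theta_{j^*}+D\le f(z_{j^*})+2\theta_{j^*}+2D .
$$

Taking expectations proves (10).

Finally, the definition of $j_{\max}$ gives

$$
\theta_0\le\max\big\{32(M+1)\sigma,\ 4\cdot2^{-T/(4\tau B')}\big\}.
$$

We have $(M+1)/\beta\le cd^{9/2}\log(2d)\le cd^5$ and $B'\le cd^6\log^3(2d)\le cd^7$. By (4), $\sigma\le c\,\varepsilon(T/d^7)$. Substitution into (10) gives (9). ∎

We next specialize the bound to identical risk levels and sample sizes.

**Corollary 1.** In Theorem 1, let $\alpha_i=\alpha$, $s^i=s$ and $N=\alpha sT$. There is a constant $c$ such that, if

$$
N\ge\log(em)\quad\text{and}\quad T\ge c\,d^7\tau\log(emN),\tag{11}
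$$

then

$$
\mathbb E[\mathcal C(\hat x_T)-\mathcal C^*]\le c\,d^{12+7\gamma}\,U\Big(\frac1{\sqrt{mN}}+\frac1{(N\log(em))^{(1+\gamma)/2}}\Big).
$$

Under Assumptions 1–3 and (11) alone, the choice $(\gamma,H)=(0,1)$ gives an expected gap of at most $c\,d^{12}U/\sqrt{\alpha sT\log(em)}$.

*Proof.* By (4), $\varepsilon(T/d^7)\le d^{7(1+\gamma)}\mathcal R(N)$. Under (11), $\mathcal R(N)$ equals (2), and the exponential in (9) is at most $(mN)^{-1/2}$. For the last claim, use $m\ge\log(em)$. ∎

**Remark 1.** Unlike the bound of [1, Theorem 1], (9) tends to zero for fixed sample sizes. It does not involve the Lipschitz constants or the inradius of $\mathcal X$, and the graph enters only through an exponentially decaying term. The price is a larger power of $d$, which we have not optimized, so the bound of [1] can be smaller in high dimension at short horizons. The agents must also know $m$, $\tau$, $U$ and the products $\alpha_is^i$.

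### 4.3 Last-iterate convergence

To dispense with a known horizon, run Algorithm 2 in consecutive epochs of lengths $2^n$, $n=1,2,\dots$. Let the decision $x_k^i$ of agent $i$ be the output of the last epoch completed by iteration $k$. Before the first epoch ends, all agents hold a common point $x_0\in\mathcal X$. Consensus is then exact at every iteration.

**Theorem 2.** Let Assumptions 1–4 hold, with any fixed $s^i\ge1$.

(a) With $\Omega=0$, we have $\mathbb E[\mathcal C(x^i_k)-\mathcal C^*]\le U\mathcal E(k/4)$ for $k\ge2$, and $\operatorname{dist}(x_k^i,\mathcal X^*)\to0$ almost surely.

(b) In epoch $n$, take $\Omega(x)=\mu_n\|x-x_0\|^2/D_x^2$ with $\mu_n=\min\{1,n^2\mathcal E(2^n)\}$. Then $x_k^i$ converges almost surely to the point $x^\circ\in\mathcal X^*$ nearest to $x_0$, and for $k\ge2$,

$$
\mathbb E[\mathcal C(x_k^i)-\mathcal C^*]\le U\big(1+(\log_2k)^2\big)\,\mathcal E(k/4).
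$$

*Proof.* If $n$ is the last epoch completed by iteration $k$, then $k/4<2^n\le k$. Let $x^{(n)}$ be its output, and let $g_n$ be the gap of $x^{(n)}$ for that epoch's objective. Theorem 1 gives $\mathbb Eg_n\le\mathcal E(2^n)$, which decays geometrically in $n$.

In case (a), this gives the expected bound and shows that $\sum_ng_n<\infty$ almost surely. Compactness and continuity then give $\operatorname{dist}(x^{(n)},\mathcal X^*)\to0$.

In case (b), put $w(x)=\|x-x_0\|^2/D_x^2\in[0,1]$. Comparison with $x^\circ$ gives

$$
\mathcal C(x^{(n)})-\mathcal C^*+\mu_n\big(w(x^{(n)})-w(x^\circ)\big)\le g_n.\tag{12}
$$

The true gap is thus at most $g_n+\mu_n$. This proves the expected bound and shows that the gap tends to zero almost surely. Moreover, $\sum_n\mathbb Eg_n/\mu_n<\infty$, so $g_n/\mu_n\to0$ almost surely. By (12), $\limsup_nw(x^{(n)})\le w(x^\circ)$. Every cluster point therefore lies in $\mathcal X^*$ and is no farther from $x_0$ than $x^\circ$. Since $\mathcal X^*$ is closed and convex, it equals $x^\circ$. ∎

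**Remark 2.** In [1, Theorem 2], the limit minimizes a surrogate that depends on the smoothing radii and sample sizes. Here it minimizes $\mathcal C$ itself. Our guarantee concerns the agents' decisions, and we make no claim about the losses incurred at the query points.

## 5 Centralized benchmark

We compare Algorithm 2 with a coordinator that receives $n$ independent realizations of the entire function $J^i(\cdot,\xi^i)$ from every agent. With $n=sT$, it can simulate any zeroth-order or first-order method that runs for $T$ iterations on any network.

### 5.1 Hard instances

Choose $x',x''\in\mathcal X$ at distance $D_x$, and let $\ell(x)=\langle x-x',x''-x'\rangle/D_x^2$. This affine function maps $\mathcal X$ onto $[0,1]$. For $g\in(0,1]$, $b\in[0,1]$ and $u_i\in(0,3/2]$, consider

$$
J^i(x,\xi^i)=\ell(x)\xi^i+(1-\ell(x))b,\qquad \xi^i\in\{0,g\},\quad\mathbb P(\xi^i=g)=\alpha u_i.\tag{13}
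$$

These losses are affine, $1/D_x$-Lipschitz and bounded by one. With $\Theta=\frac gm\sum_i\min\{u_i,1\}$, we have

$$
\mathcal C(x)-\mathcal C^*=\ell(x)(\Theta-b)_++(1-\ell(x))(b-\Theta)_+.\tag{14}
$$

We will draw the $u_i$ from priors with matching moments. To satisfy Assumption 4, the priors must also avoid a neighborhood of $u_i=1$.

**Lemma 3.** There is an absolute constant $c_1>0$ with the following property. For every integer $L\ge1$, there are symmetric random variables $V_0,V_1$ with $1\le|V_j|\le2L$, equal moments up to order $2L+1$, and $\mathbb E|V_0|-\mathbb E|V_1|\ge c_1$.

*Proof.* See Appendix. ∎

### 5.2 Lower bound

**Theorem 3.** Let $\gamma\ge0$, $\alpha_i=\alpha\le1/2$ and $N=\alpha n\ge\log(em)$. For every possibly randomized coordinator with output $\hat x\in\mathcal X$, some instance satisfies Assumptions 2–4 with $L_i=U/D_x$ and $H=1$, and has

$$
\mathbb E[\mathcal C(\hat x)-\mathcal C^*]\ge\frac Uc\Big(\frac1{\sqrt{mN}}+\frac1{(N\log(em))^{(1+\gamma)/2}}\Big).
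$$

*Proof.* Fix $g$, and suppose two priors on $(u_1,\dots,u_m)$ have these properties:

- the means of $\Theta$ are $\mathbb E_0\Theta=b-\epsilon$ and $\mathbb E_1\Theta=b+\epsilon$, which defines $b$ and $\epsilon>0$;
- the standard deviation of $\Theta$ is at most $\epsilon/8$ under each prior;
- the two laws of the samples are within total variation distance $1/2$.

By (14), the two Bayes risks sum to at least

$$
\epsilon\big(\mathbb E_1\ell(\hat x)+\mathbb E_0[1-\ell(\hat x)]\big)-\epsilon/4\ge\epsilon/4 .
$$

Some instance then has expected gap at least $\epsilon/8$. We construct such priors for each term of the bound.

*First term.* Take $g=1$ and $\epsilon=1/(16\sqrt{mN})$. Let all $u_i$ equal $1/4-\epsilon$ under prior $0$ and $1/4+\epsilon$ under prior $1$. Each $Q_x^i$ is constant on $[1/2,3/2]$, so Assumption 4 holds. Bounding the Kullback–Leibler divergence of each sample by its $\chi^2$ divergence gives a total of at most $mn\cdot64\alpha\epsilon^2=1/4$. Pinsker's inequality gives the total variation bound.

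*Second term.* Take $L=\lceil\log(em)\rceil\le2N$, $h=1/(8\sqrt{NL})$ and $g=h^\gamma$. Under prior $j$, let the $u_i$ be independent copies of $1+hV_j$. Then

$$
h\le|u_i-1|\le2Lh<1/2 .
$$

On $[1/2,3/2]$, the function $Q_x^i$ is constant except for a jump of size at most $h^\gamma$ at $u_i$. Hence $|Q_x^i(1+w)-Q_x^i(1)|\le|w|^\gamma$, and Assumption 4 holds with $H=1$.

Since $\min\{1+hV,1\}=1+h(V-|V|)/2$, Lemma 3 gives $\epsilon\ge c_1h^{1+\gamma}/4$. The standard deviation of $\Theta$ is at most $2Lh^{1+\gamma}/\sqrt m$. This is at most $\epsilon/8$ once $m$ exceeds an absolute constant $m_0$.

Let $\Lambda_v$ be the likelihood ratio of $n$ Bernoulli$(\alpha(1+hv))$ samples with respect to $n$ Bernoulli$(\alpha)$ samples. Under the latter law,

$$
\mathbb E[\Lambda_v\Lambda_{v'}]=\Big(1+\frac{\alpha h^2vv'}{1-\alpha}\Big)^n .
$$

For one agent, the squared $L^2$ distance between the two mixture likelihood ratios is therefore

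$$
\sum_{l=0}^n\binom nl\Big(\frac{\alpha h^2}{1-\alpha}\Big)^l\big(\mathbb EV_0^l-\mathbb EV_1^l\big)^2
\le4\sum_{l\ge2L+2}\frac{(8Nh^2L^2)^l}{l!}\le4\sum_{l\ge2L+2}4^{-l}\le16^{-L}.
$$

Here we used $8Nh^2L^2=L/8$ and $l!\ge(l/e)^l$. The total variation distance for all $m$ agents is at most $m4^{-L}<1/2$.

This proves the second term for $m>m_0$. For $m\le m_0$, that term is at most $\sqrt{m_0}$ times the first. The larger of the two bounds is at least their average, which completes the proof. ∎

**Corollary 2.** Fix $d$, $\gamma$ and $H$. Let $\alpha_i=\alpha\le1/2$, $s^i=s$ and $L_i\ge U/D_x$, and let Assumption 1 and (11) hold. The minimax expected gap over the instances satisfying Assumptions 2–4 is within constant factors of $U$ times (2), for distributed and centralized methods alike. It is $\mathcal O(U/\sqrt{mN})$ if and only if

$$
m=\mathcal O\big(N^\gamma\log^{1+\gamma}(em)\big).
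$$

*Proof.* Combine Corollary 1 with Theorem 3, and compare the two terms of (2). ∎

**Remark 3.** Under the assumptions of [1], $m$ agents reduce the worst-case error only by a factor of order $\sqrt{\log(em)}$, and more communication cannot change this. The cause is that each agent has its own unknown quantile. Limits on the number of machines are also known for divide-and-conquer quantile regression [18], but they concern particular procedures. The optimal dependence on $d$ and the regime $N<\log(em)$ are not settled here.

## 6 Examples

We illustrate Assumption 4 with three loss models, taking $\alpha\le1/2$ and assuming (11).

*Failure events.* If a failure adds a fixed cost and its probability can be close to $\alpha$, the quantile can jump arbitrarily near the risk level. This is model (13) with $g=1$, which is hard for $\gamma=0$.

*Log-concave noise.* Let the $\xi^i$ share a log-concave density on a convex set, and let $J^i(x,\cdot)$ be $\Lambda$-Lipschitz. The sensor problem with truncated Gaussian noise in [1] is of this form. Log-concave laws have a positive Cheeger constant [19]. Hence, for some $k_0>0$ and all $r>0$,

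$$
\mathbb P(J^i>t-\Lambda r)\ge\min\{4/5,\ e^{k_0r}\,\mathbb P(J^i>t)\}.
$$

It follows that $Q^i_x(v)-Q^i_x(v')\le(\Lambda/k_0)\log(v'/v)$ for $1/2\le v\le v'\le3/2$. Thus $\gamma=1$ is valid, and linear speedup holds for $m=\mathcal O(N\log^2(eN))$.

*Smooth additive noise.* Let $J^i(x,\xi^i)=f_i(x)+\xi^i$, where the $\xi^i$ share a density that is positive and $C^\infty$ on a bounded interval and zero elsewhere. Taylor's theorem gives Assumption 4 for every $\gamma$, with $H$ depending on $\gamma$, $\alpha$ and the noise law. Linear speedup is then attainable whenever $m$ is bounded by a fixed power of $N$.

## 7 Conclusion

Distributed CVaR minimization from noisy loss values can be solved exactly in the limit with any fixed sample size. In fixed dimension, its minimax rate is (2). The gain from cooperation is logarithmic in the worst case, and it is linear up to a network size set by the smoothness of the loss quantiles. Attaining this rate with the dimension dependence of the best risk-neutral methods remains open.

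## 8 Appendix

This appendix proves Lemmas 1–3.

*Proof of Lemma 1.* Fix $i$ and $x$, drop them from the notation, and take $N,K,a,h,\Delta$ from Section 3. By (4), it suffices to prove the two local bounds with $\mathcal R(N)$ in place of $\mathcal R(\alpha n)$. They are trivial for $N<1$, since then $\mathcal R(N)\ge1$. Let $N\ge1$, so that

$$
1\le K\le N,\qquad N^{-1}\le h\le cN^{-1/2}.
$$

Until Step 6, we ignore the budget $n$ and always use (5). Then $Z'(t)$ and $Z(t)$ are independent Poisson variables with mean $Nu(t)$.

*Step 1: the kernel.* The function $\kappa$ is even and Schwartz. It has integral one and vanishing moments of all positive orders, and $|\kappa^{(l)}|\le1$ for all $l\ge0$. From $\phi_h'(u)=\int_{(u-1)/h}^\infty\kappa$ we get

$$
|\phi_h^{(l)}(u)|\le c\,h^{1-l}\qquad(l\ge1,\ u\in\mathbb R).\tag{15}
$$

Let $g=\phi_h-\phi$. With $w=(u-1)/h$, direct calculation gives

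$$
g(u)=-h\int_{|w|}^\infty(y-|w|)\kappa(y)\,dy,\qquad g'(u)=\zeta(w):=\operatorname{sign}(w)\int_{|w|}^\infty\kappa(y)\,dy\quad(w\ne0).
$$

Thus, for each $p\ge0$,

$$
|g(u)|\le c_p\,h\,(1+|u-1|/h)^{-p}.\tag{16}
$$

The function $\zeta$ decays faster than any power. Also, $\int w^l\zeta(w)\,dw=\frac1{l+1}\int w^{l+1}\kappa(w)\,dw=0$ for all $l\ge0$.

*Step 2: Poisson moments.* Let $Z$ be Poisson with mean $Nu$, and let $(Z)_j$ denote a falling factorial. We have $\mathbb E(Z)_j=(Nu)^j$ and

$$
\mathbb E[(Z)_j(Z)_k]=\sum_l\binom jl\binom kl\,l!\,(Nu)^{j+k-l}.
$$

By (15), $\phi_h$ equals its Taylor series, and the series obtained by inserting these identities into the definition of $\psi$ converge absolutely. They give

$$
\mathbb E\psi(Z)=\phi_h(u),\qquad\mathbb E\psi(Z)^2=\sum_{l\ge0}\frac{(u/N)^l}{l!}\,\phi_h^{(l)}(u)^2 .
$$

Using (15) again,

$$
\operatorname{Var}\psi(Z)\le ch^2\big(e^{u/(Nh^2)}-1\big)\le c\,\frac uN\,e^{aKu}.\tag{17}
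$$

*Step 3: the pilot batch.* Fix $t$, and put $u=u(t)$ and $b=|u-1|$. Let $p_-,p_0,p_+$ be the probabilities of the three cases of (5), in order. The probability of the wrong outer case is $p_*=p_+$ for $u\le1$ and $p_*=p_-$ for $u>1$. We use the standard Poisson tail bounds

$$
\mathbb P(Z'/N\ge u+z)\le e^{-Nz^2/(2(u+z))},\qquad\mathbb P(Z'/N\le u-z)\le e^{-Nz^2/(2u)} .
$$

Since $\Delta\le1$ and $N\Delta^2=\sqrt N$, they imply:

- (i) if $u\le3$, then $p_*\le e^{-\sqrt N/6}$;
- (ii) if $u\le3$ and $b>2\Delta$, then $p_0\le e^{-\sqrt N/6}$;
- (iii) if $u>3$, then $p_*+p_0\le\mathbb P(Z'\le2N)\le e^{-Nu/18}$;
- (iv) if $b\le\Delta/2$, then $1-p_0\le2e^{-\sqrt N/16}$.

By (i) and (iii), uniformly in $u$,

$$
p_*(b+b^2)\le cN^{-(1+\gamma)}.\tag{18}
$$

*Step 4: bias.* Independence of the two batches gives

$$
\mathbb E\widehat\phi(t)-\phi(u)=g(u)-(1-p_0)g(u)+p_*b .
$$

The middle term is at most $cN^{-(1+\gamma)}$ in absolute value. For $b\le\Delta/2$ this follows from (iv). For $b>\Delta/2$ it follows from (16) with $p=4(1+\gamma)$, since $h/\Delta\le cN^{-1/4}$. With (3), (18) and $N^{-1}\le h$, we obtain

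$$
\Big|\mathbb E\widehat C-C-\int_{-1}^1g(u(t))\,dt\Big|\le ch^{1+\gamma}.
$$

The set $\{t\in[-1,1]:u(t)>v\}$ has length $1+Q(v)$. Put $Q(v)=0$ for $v\le0$. Fubini's theorem and $\int_0^\infty g'=-g(0)$ give

$$
\int_{-1}^1g(u(t))\,dt=2g(0)+\int_0^\infty g'(v)(1+Q(v))\,dv=g(0)+\int_{\mathbb R}\zeta(w/h)\,Q(1+w)\,dw .
$$

The polynomial $\pi$ of Assumption 4 is bounded by $1+H$ on $[-1/2,1/2]$, so its coefficients are bounded by $c$. Its degree is at most $\gamma$ and $|Q|\le1$. Hence $|Q(1+w)-\pi(w)|\le c|w|^\gamma$ for all $w\ne0$.

The moments of $\zeta$ vanish, so we may subtract $\pi$ in the last integral. That integral is then at most $ch^{1+\gamma}\int|\zeta(w)||w|^\gamma dw$ in absolute value. By (16), $|g(0)|\le ch^{1+\gamma}$. Therefore

$$
|\mathbb E\widehat C-C|\le ch^{1+\gamma}\le c\,\mathcal R(N).
$$

*Step 5: mean square error.* For each $t$,

$$
\mathbb E\big(\widehat\phi(t)-\phi(u)\big)^2=p_0\,g(u)^2+p_-\frac uN+p_*b^2+p_0\operatorname{Var}\psi(Z).
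$$

The first three terms are at most $c/N$, by (16), (18) and $p_-u\le1+p_*b$. For $u>3$, so is the last, by (17), (iii) and $aK\le N/36$. For $u\le3$, (17) and (ii) bound it by

$$
cN^{-1}e^{3aK}\big(\mathbf 1\{b\le2\Delta\}+e^{-\sqrt N/6}\big).
$$

Put $\gamma'=\min\{\gamma,1\}$. If $3\Delta\le1/2$, the set $\{t\in[-1,1]:|u(t)-1|\le2\Delta\}$ has length at most $Q(1-3\Delta)-Q(1+3\Delta)\le c\Delta^{\gamma'}$, by Assumption 4 and the bound on the coefficients of $\pi$. If $3\Delta>1/2$, the length bound $c\Delta^{\gamma'}$ is trivial. Minkowski's integral inequality now gives

$$
\|\widehat C-C\|_2\le cN^{-1/2}\big(1+e^{3aK/2}N^{-\gamma'/4}\big).\tag{19}
$$

Let $\vartheta=1/(2(1+\gamma))$, so that $3a/2\le\vartheta/4$ and $\vartheta\gamma/2\le\gamma'/4$. Since $e^K\le em$ and $K^{(1+\gamma)/2}\le cm^{1/4}$,

$$
e^{3aK/2}N^{-\gamma'/4}\le c\big(m^{1/4}N^{-\gamma/2}\big)^\vartheta\le c\big(1+m^{1/4}N^{-\gamma/2}\big)\le c\big(1+\sqrt m\,N^{-\gamma/2}K^{-(1+\gamma)/2}\big).
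$$

Hence (19) is at most $c\sqrt m\,\mathcal R(N)$.

*Step 6: the budget.* The total batch size is Poisson with mean $n/4$. By the Chernoff bound, it exceeds $n$ with probability at most $e^{-n/2}\le e^{-4N}$. Reporting zero on that event adds at most $e^{-4N}\le1/N\le m\mathcal R(N)^2$ to the mean square error.

By (19), the unrestricted estimate has $\|\widehat C\|_2\le ce^{N/24}$. By the Cauchy–Schwarz inequality, the mean changes by at most $ce^{N/24-2N}\le cN^{-(1+\gamma)}\le c\,\mathcal R(N)$. Both local bounds thus hold for the estimate actually reported.

*Step 7: averaging.* Given the past, the agents' estimates in a call are independent. Write $\mathcal R_i=\mathcal R(\alpha_is^i\ell)$. The squared bias of their average is at most $c(m^{-1}\sum_i\mathcal R_i)^2\le c\,\varepsilon(\ell)^2$. Its variance is at most $cm^{-2}\sum_im\mathcal R_i^2=c\,\varepsilon(\ell)^2$. ∎

*Proof of Lemma 2.* This is the classical shallow-cut estimate. The inclusion holds because the product in (6) is nonpositive when $-1\le\langle v,x\rangle\le2\rho$.

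Put $t=1/(3d)$ and rotate so that $v=e_1$. Completing the square writes (6) as

$$
(1+t)(x_1-z)^2+\sum_{l\ge2}x_l^2\le r^2
$$

for some $z$, with $r^2\le1+t/(2d)+t^2/4$. The squared volume ratio is $r^{2d}/(1+t)$. Its logarithm is at most $t/2+dt^2/4-t+t^2/2\le-t/4$. The volume ratio is therefore at most $e^{-t/8}=e^{-1/(24d)}$. ∎

*Proof of Lemma 3.* Take the nodes

$$
y_k=2+L^2\big(1-\cos(k\pi/L)\big)\in[2,4L^2],\qquad k=0,\dots,L,
$$

with Lagrange basis polynomials $P_k$. The signed measure $\nu=\delta_1-\sum_kP_k(1)\delta_{y_k}$ annihilates all polynomials of degree at most $L$.

The sign of $P_k(1)$ is $(-1)^k$. Interpolating the Chebyshev polynomial $T_L(1+(2-y)/L^2)$ at the nodes therefore gives

$$
\sum_k|P_k(1)|=T_L(1+L^{-2})\le\cosh\sqrt2<3 .
$$

The positive and negative parts of $\nu$ thus have a common mass in $[1,2]$.

For $t>0$, let $p$ be the polynomial interpolating $1/(y+t)$ at the nodes. The polynomial $1-(y+t)p(y)$ has degree at most $L+1$, vanishes at the nodes and equals one at $y=-t$. Hence

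$$
\int\frac{d\nu(y)}{y+t}=\frac1{1+t}\prod_{k=0}^L\frac{y_k-1}{y_k+t}\ge\frac1{1+t}\exp\Big(-\sum_k\frac{1+t}{y_k-1}\Big)\ge\frac{e^{-2(1+t)}}{1+t}.
$$

The last step uses $y_k-1\ge1+2k^2$ and $\sum_{k\ge0}(1+2k^2)^{-1}<2$. The identity $\sqrt y=\frac1\pi\int_0^\infty\big(1-\frac t{y+t}\big)t^{-1/2}dt$ now yields

$$
-\int\sqrt y\,d\nu(y)\ge\frac1\pi\int_0^\infty\frac{\sqrt t\,e^{-2(1+t)}}{1+t}\,dt=:2c_1>0 .
$$

Let $V_0^2$ and $V_1^2$ follow the normalized negative and positive parts of $\nu$, respectively, and give each variable an independent uniform sign. Their odd moments vanish, and their even moments agree up to order $2L$. Moreover, $1\le|V_j|\le2L$ and $\mathbb E|V_0|-\mathbb E|V_1|\ge c_1$. ∎
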